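# Loss Linear in the Horizon for Nonexpansive Value Iteration with a Simulated Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a simulation stage to fitted value iteration with a nonexpansive, piecewise continuous approximator. From a given initial state, the expected loss of the resulting policy is at most $(2+o(1))\varrho(\varepsilon+\delta)/(1-\varrho)$ as the simulation effort grows. Here $\varrho$ is the discount factor, $\delta$ is the stopping tolerance, and $\varepsilon$ is the approximation error at the value function alone. For $\varrho\ge 1/2$, among methods that inspect finitely many states and return a greedy policy, the constant is optimal. So is the worst-case order of the tradeoff between loss and Bellman evaluations, over approximators that use $s\ge2$ samples locally and budgets that cover the first stage.

## 1. Introduction

Fitted value iteration solves a dynamic program by alternating the Bellman operator $T$ with an approximation operator $L$. Gordon (1995) observed that the iteration converges whenever $L$ is nonexpansive in the sup-norm. Stachurski (2006) bounded the loss $\mathcal E(\pi)=v^*(x_0)-v_\pi(x_0)$ of the policy it returns. Let $\varrho$ be the discount factor and $\delta$ the stopping tolerance, and put

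$$H:=\frac1{1-\varrho},\qquad \varepsilon:=\|v^*-Lv^*\|_\infty .$$

His Theorems 5.1 and 5.2 state, respectively, that

$$\mathcal E(\pi)\le 2H\Big(\varrho\delta+\sup_{w\in\mathcal V}\|w-Lw\|_\infty\Big), \tag{1}$$

$$\mathcal E(\pi)\le 2H^2(\varrho\delta+\varepsilon). \tag{2}$$

The class $\mathcal V$ in (1) must contain both $v^*$ and the image under $T$ of every iterate. Those images can be hard to approximate even when $v^*$ is easy. Bound (2) avoids this requirement at the price of a second factor of $H$. That factor is really present in fitted value iteration (Tsitsiklis and Van Roy, 1996; Van Roy, 2006), so removing it requires a change to the algorithm.

This paper obtains the constant of (1) under the hypothesis of (2), and determines the cost of doing so. Suppose that the state space splits into $J$ cells, on each of which $Lw$ is continuous and depends on $s\ge2$ samples of $w$. The operator need not be linear or monotone. After value iteration has stopped, we simulate $n$ paths from $x_0$ and use them to discard approximations that are too optimistic. For any $\kappa\in(0,1/3]$, the resulting stationary policy satisfies

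$$\mathbf E\,\mathcal E(\pi)\le 2\varrho H(\delta+\varepsilon)\Big[1+3\kappa+50H\Big(\frac{2J}{\kappa n}\Big)^{1/s}\Big]. \tag{3}$$

The algorithm is not told $\varepsilon$. For fixed $s$ and $\kappa$, the bracket falls to $1+4\kappa$ after $O(JH^{s+1})$ expected Bellman evaluations.

We also prove matching lower bounds, for $\varrho\ge1/2$ and methods that return greedy policies. With $B$ evaluations, the worst-case loss of any such method is at least a constant times

$$H\varepsilon+H^2\varepsilon\min\{1,(JH/B)^{1/s}\}, \tag{4}$$

and the leading constant $2\varrho$ in (3) cannot be reduced. The operator responsible for the second term is nonlinear. For linear averagers, including the usual interpolation schemes, we give a separate bound whose exponent depends on dimension.

Unlike (1) and (2), bound (3) holds in expectation and for a specified initial state. We show that the latter restriction is unavoidable.

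Several earlier results attain a loss linear in $H$. Scherrer and Lesner (2012) use nonstationary policies, but need a small error at every iterate. Maran et al. (2024) exploit local structure, again under an assumption on Bellman images. Petrik (2012) needs only a good approximation to $v^*$, but solves a nonconvex program over the states of a finite model. Van Roy (2006) treats state aggregation with invariant weights.

Among methods that sample states and assume only an approximable optimal value function, Zanette et al. (2019) and Shariff and Szepesvári (2020) control value errors to order $H\varepsilon$. This is the estimate that leads to (2). The planner of Weisz et al. (2021) uses linear features and has cost exponential in the number of actions.

The closest precedents are Efroni, Ghavamzadeh and Mannor (2020) and Wen and Van Roy (2013). The former analyze the real-time dynamic programming of Barto, Bradtke and Singh (1995) over a finite horizon, with $v^*$ nearly constant on cells. The latter propagate optimistic constraints in deterministic systems, and allow approximation error in the case of aggregation. Our second stage takes its basic idea from these papers. The contribution is the bound for general nonexpansive operators in stochastic programs, together with its optimality.

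Section 2 describes the model, Section 3 the approximation operators, and Section 4 the measure of cost. Results are in Section 5 and proofs in Section 6.

## 2. Formulation of the Problem

The setting is that of Stachurski (2006). The state space $S$ and action space $A$ are Borel subsets of Euclidean spaces. At state $x$ the agent picks $u$ from a nonempty set $\Gamma(x)\subset A$, receives $r(x,u)$, and moves according to the stochastic kernel $\mathbf M(x,u;dy)$. The discount factor is $\varrho\in(0,1)$.

A policy is a Borel selection $\pi$ from $\Gamma$. Its value is

$$v_\pi(x)=\mathbf E^x_\pi\sum_{i\ge0}\varrho^i r(X_i,\pi(X_i)),$$

and $v^*=\sup_\pi v_\pi$. The initial state $x_0$ is fixed.

**Assumption 2.1.** The reward is bounded and continuous, and $\Gamma$ is continuous with compact values. For every bounded continuous $w$, the integral $\int w(y)\mathbf M(x,u;dy)$ is continuous in the feasible pair $(x,u)$.

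For bounded Borel $v$, let

$$Tv(x)=\sup_{u\in\Gamma(x)}\Big\{r(x,u)+\varrho\int v(y)\mathbf M(x,u;dy)\Big\}. \tag{5}$$

The operator $T$ is monotone, and $T(v+c)=Tv+\varrho c$ for constants $c$. We use the following standard facts (see Hernández-Lerma and Lasserre, 1996, Appendix D, for the selection statement).

**Theorem 2.1.** *Under Assumption 2.1, $v^*$ is bounded and continuous, and $Tv^*=v^*$. If $v$ is bounded and upper semicontinuous, then some policy attains the supremum in (5) at every $x$.*

We fix such a policy for each $v$, denote it by $\pi_v$, and call it *greedy*. When $A$ is finite, ties go to the first action in a fixed ordering. Assumption 2.1 is maintained throughout.

## 3. The Approximation Operator

Let $|\cdot|$ be the maximum norm on $\mathbb R^s$.

**Definition 3.1.** An operator $L$ is *nonexpansive of type $(J,s)$* if there is a Borel partition $P_1,\dots,P_J$ of $S$ with the following property. Let the *cell* $S_j$ be the closure of $P_j$ in $S$. For each $j$ there are a list $G_j$ of $s$ grid points and a map $L_j$, from $\mathbb R^s$ to the bounded continuous functions on $S_j$, such that

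$$Lw=L_j(w|_{G_j})\ \text{ on }P_j,\qquad \sup_{S_j}|L_j\theta-L_j\theta'|\le|\theta-\theta'|.$$

The map $L_j$ may ignore coordinates, so $s$ can always be increased. Every nonexpansive operator that builds continuous functions from $k$ samples has type $(1,k)$. The schemes used in practice usually have many cells and small $s$.

Write $\theta_j^*=v^*|_{G_j}$. By continuity,

$$|L_j\theta_j^*-v^*|\le\varepsilon\quad\text{on all of }S_j. \tag{6}$$

**Definition 3.2.** Such an operator is a *$(d,\gamma)$-smooth averager*, where $\gamma\ge1$, if

$$L_j\theta=\sum_i\theta_i\,\omega_{ji}\circ\varphi_j .$$

Here $\varphi_j$ maps $S_j$ continuously into a compact convex set $U_j\subset[0,1]^d$. On $U_j$ the weights $\omega_{ji}$ are $C^2$, are nonnegative, sum to one, and satisfy

$$\sum_i\|\nabla\omega_{ji}\|_2\le\gamma,\qquad \sum_i\|\nabla^2\omega_{ji}\|_2\le\gamma .$$

**Example 3.1. (Nearest neighbors)** The nearest neighbor rule is a smooth averager with $d=0$. The median of the samples at the $s$ nearest grid points is a nonlinear operator covered by Definition 3.1.

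**Example 3.2. (Kernel averagers)** Suppose that the weights are continuous and that at most $s$ of them are nonzero on each cell. Taking the first $s-1$ weights as $\varphi_j$ gives a smooth averager with $d=s-1$ and $\gamma=2s$.

**Example 3.3. (Piecewise linear interpolation)** On a triangulation of $S\subset\mathbb R^d$, the cells are the simplices and $s=d+1$. Barycentric coordinates make $L$ a $(d,2d)$-smooth averager, whatever the shapes of the simplices.

**Example 3.4. (Schoenberg splines)** The cells are the knot intervals, each rescaled to $[0,1]$. On a cell the active B-splines are polynomials with values in $[0,1]$. By Markov's inequality for polynomials, $L$ is a smooth averager with $d=1$ and with $\gamma$ depending only on the degree.

## 4. A Digression on Measurement of Cost

A smaller loss means little unless the effort behind it is counted. Our unit is the *Bellman evaluation*: solving (5) for one function at one state, and possibly drawing the next state under the maximizing action. As in Stachurski (2006), integration and maximization are exact. The count measures access to the model. It does not include the arithmetic needed to evaluate a stored function.

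For lower bounds we allow a stronger operation. An *inspection* of $x$ reveals $\Gamma(x)$, $r(x,\cdot)$ and $\mathbf M(x,\cdot\,;\cdot)$ in full. A *procedure* knows $S$, $L$, $\varrho$ and $x_0$. It inspects states of its choice, adaptively and possibly at random, and then outputs a function $v$. It is judged by the loss of $\pi_v$.

One inspection suffices for any number of Bellman evaluations at that state. Both fitted value iteration and the algorithm below are procedures in this sense.

## 5. Results

Fix $\delta>0$ and $\kappa\in(0,1/3]$. The first stage is ordinary fitted value iteration, from any bounded Borel function. It stops at a function $v$ with $\|LTv-v\|_\infty\le\delta$. Let $\hat\theta_j=(Tv)|_{G_j}$ be the final samples.

The second stage works with lowered perturbations of this fit. A *candidate on cell $j$* is a function $f=L_j\theta-c$ on $S_j$ such that, for some $e\in\{\delta(1+\kappa)^i:i=0,1,\dots\}$,

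$$c=(1+\kappa)(2H-1)e,\qquad \theta\in\hat\theta_j+2\kappa e\,\mathbb Z^s,\qquad |\theta-\hat\theta_j|\le c/2 .$$

We call $c$ the *level* of $f$. The number $e$ serves as a guess at $\delta+\varepsilon$.

> run fitted value iteration with tolerance $\delta$, and declare all candidates alive
>
> **for** $t=1,\dots,n$:
>
> 1. set $v_t(x)=\max\{f(x): f\text{ is alive and its cell contains }x\}$
> 2. draw $\tau\ge1$ with $\mathbf P(\tau=i)=(1-\varrho)\varrho^{i-1}$
> 3. follow $\pi_{v_t}$ from $x_0$ for $\tau$ periods, ending at $Y_t$
> 4. discard each $f$ whose cell contains $Y_t$ and for which $f(Y_t)>Tv_t(Y_t)$
>
> return $\pi=\pi_{v_t}$, with $t$ drawn uniformly from $\{1,\dots,n\}$

**Figure 1.** Corrected value iteration

The second stage uses $n(H+1)$ Bellman evaluations in expectation. Each level has at most $(2H/\kappa)^s$ candidates per cell, all lying below $L_j\hat\theta_j-c/2$. Levels can therefore be generated as needed. Lemma 6.1 shows that only finitely many matter.

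**Theorem 5.1.** *Let $L$ be nonexpansive of type $(J,s)$ with $s\ge2$. For every $n\ge1$, the policy returned by the algorithm in Figure 1 satisfies*

$$\mathbf E\big[v^*(x_0)-v_\pi(x_0)\big]\le\frac{2\varrho}{1-\varrho}\big(\delta+\|v^*-Lv^*\|_\infty\big)\Big[1+3\kappa+50H\Big(\frac{2J}{\kappa n}\Big)^{1/s}\Big].$$

*In particular, the bracket is at most $1+4\kappa$ when $n\ge(2J/\kappa)(50H/\kappa)^s$.*

**Remark 5.1.** Up to the factor $1+4\kappa$, this is at least as strong as (1) with $\mathcal V=\{v^*\}$. The required number of paths does not depend on $\varepsilon$, $\delta$, the size of the rewards or the action space. The proof and Markov's inequality also give the bound with probability $1-p$, if the last term in the bracket is divided by $p$.

For smooth averagers, the same algorithm has a rate governed by $d$ in place of $s$.

**Theorem 5.2.** *Let $L$ be a $(d,\gamma)$-smooth averager with $J$ cells. There is a constant $C$, depending only on $d$ and $\gamma$, such that*

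$$\mathbf E\big[v^*(x_0)-v_\pi(x_0)\big]\le\frac{2\varrho}{1-\varrho}\big(\delta+\|v^*-Lv^*\|_\infty\big)\Big[1+3\kappa+CH\Big(\frac Jn\Big)^{2/(d+2)}\Big].$$

**Remark 5.2.** For fixed $\kappa$, the correction costs $O(JH^2)$ evaluations for nearest neighbors, $O(JH^{5/2})$ for Schoenberg splines and $O(JH^{2+d/2})$ for piecewise linear interpolation. When $v^*$ is smooth, refining the grid may reduce the loss as cheaply. Neither theorem assumes that a finer grid would approximate $v^*$ better.

The last result gives the lower bounds.

**Theorem 5.3.** *Let $\varrho\ge1/2$ and $\varepsilon>0$, and let $B,J,s$ be positive integers. For each statement below there are a finite state space, a nonexpansive $L$ with $L\circ L=L$, and a finite family of programs satisfying $\|v^*-Lv^*\|_\infty\le\varepsilon$. If a procedure makes at most $B$ inspections in expectation on each member of the family, then on some member its policy $\pi$ satisfies the stated inequality.*

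1. *With $L$ of type $(J,s)$,*
$$\mathbf E\,\mathcal E(\pi)\ge2^{-19}H^2\varepsilon\min\{1,(JH/B)^{1/s}\}.$$
2. *With $L$ of type $(1,1)$, and for any prescribed $\zeta>0$,*
$$\mathbf E\,\mathcal E(\pi)\ge(2-\zeta)\varrho H\varepsilon.$$
3. *With $L$ the nearest neighbor rule on two grid points,*
$$\mathbf E\,\|v^*-v_\pi\|_\infty\ge H^2\varepsilon/9 .$$

**Remark 5.3.** Parts 1 and 2 give the lower bound (4). Conversely, suppose that $s\ge2$ and that $B$ is at least $4JH$ and at least twice the cost of the first stage. Theorem 5.1, with $\delta=\varepsilon$, $\kappa=1/3$ and $n$ of order $B/H$, then attains (4) up to an absolute constant. On the family used for part 1, the first stage costs $O(sJH\log H)$ when started from zero.

Part 3 shows that no finite budget yields a single greedy policy with loss $O(H\varepsilon)$ from all initial states. We do not know whether the exponent in Theorem 5.2 is optimal for averagers.

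## 6. Proofs

We begin with the upper bounds. Put $R:=H(\delta+\varepsilon)$, and note that $\varrho H=H-1$. The first lemma shows that a good candidate survives on every cell.

**Lemma 6.1.** *There is a number $\beta\le2(1+3\kappa)R\le4R$ such that, for all $t$,*

$$v^*-\beta\le v_t\le v^*+R,\qquad Tv_t\ge v^*-\varrho\beta .$$

*The maximum defining $v_t$ is attained, and only by candidates of level at most $10R$.*

*Proof.* The function $v$ at which the first stage stops satisfies

$$\|v-v^*\|_\infty\le\delta+\|LTv-LTv^*\|_\infty+\varepsilon\le\delta+\varepsilon+\varrho\|v-v^*\|_\infty .$$

Hence $\|v-v^*\|_\infty\le R$ and $|\hat\theta_j-\theta_j^*|\le\varrho R$.

Choose a guess $e$ with $\delta+\varepsilon\le e\le(1+\kappa)(\delta+\varepsilon)$. Put $e'=(1+\kappa)e$ and $c=(2H-1)e'$. The lattice $\hat\theta_j+2\kappa e\mathbb Z^s$ has a point $\theta$ with $|\theta-\theta_j^*|\le\kappa e$, and

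$$|\theta-\hat\theta_j|\le(H-1+\kappa)e\le(1+\kappa)(H-\tfrac12)e=c/2 .$$

Thus $f_j^*:=L_j\theta-c$ is a candidate. By (6), $|L_j\theta-v^*|\le e'$ on $S_j$. With $\beta:=2He'\le2(1+3\kappa)R$, this gives

$$v^*-\beta\le f_j^*\le v^*-\varrho\beta\quad\text{on }S_j. \tag{7}$$

Suppose that all the $f_j^*$ are alive in round $t$. Then $v_t\ge v^*-\beta$, so $Tv_t\ge v^*-\varrho\beta$. By (7), none of them is discarded. Induction gives both lower bounds.

Finally, any candidate $f$ of level $c$ on cell $j$ satisfies

$$f\le L_j\hat\theta_j-c/2\le v^*+\varepsilon+\varrho R-c/2\le v^*+R-c/2 .$$

This proves the upper bound. It also shows that $f<f_j^*$ when $c>10R$. Only finitely many candidates have $c\le10R$. □

Since the cells are closed, each $v_t$ is bounded and upper semicontinuous. It is also one of finitely many possible functions, so all expectations below are well defined.

Define the observed residual $D_t:=v_t(Y_t)-Tv_t(Y_t)$. Lemma 6.1 gives $D_t\le5R$.

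**Lemma 6.2.** *The returned policy satisfies*

$$\mathbf E\,\mathcal E(\pi)\le2(1+3\kappa)\varrho R+\varrho H\,\mathbf E\Big[\frac1n\sum_{t=1}^nD_t^+\Big].$$

*Proof.* Condition on the rounds before $t$. Write $\sigma=\pi_{v_t}$, and let $P$ be the transition operator of $\sigma$. Since $\sigma$ is greedy,

$$v_t-v_\sigma=(v_t-Tv_t)+\varrho P(v_t-v_\sigma)=\sum_{i\ge0}\varrho^iP^i(v_t-Tv_t).$$

Remove the term $i=0$ and use the distribution of $\tau$ to obtain

$$Tv_t(x_0)-v_\sigma(x_0)=\varrho H\,\mathbf E[D_t\mid\text{earlier rounds}].$$

Now add $v^*(x_0)-Tv_t(x_0)\le\varrho\beta$, take expectations, and average over $t$. □

It remains to show that large residuals are rare. We count them and then sum, in the manner of Russo and Van Roy (2013). Let $N(D)$ be the number of $t\le n$ with $D_t\ge D$. If $q>1$ and $N(D)\le n(a/D)^q$ for $0<D\le5R$, then

$$\frac1n\sum_tD_t^+=\int_0^{5R}\frac{N(D)}n\,dD\le\int_0^\infty\min\{1,(a/D)^q\}\,dD=\frac{qa}{q-1}. \tag{8}$$

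For each $t$, pick a living candidate $f_t=L_{j_t}\theta_t-c_t$ that attains $v_t(Y_t)$. A candidate picked later has survived round $t$. Therefore

$$f_{t'}(Y_t)\le f_t(Y_t)-D_t\qquad\text{whenever }t<t'\text{ and }j_t=j_{t'}. \tag{9}$$

*Proof of Theorem 5.1.* Fix $D\in(0,5R]$ and a cell $j$. Let $I$ be the set of $t$ with $j_t=j$ and $D_t\ge D$. By (9) and nonexpansiveness, distinct $t,t'\in I$ satisfy

$$|\theta_t-\theta_{t'}|+|c_t-c_{t'}|\ge D .$$

Since $|\theta_t-\hat\theta_j|\le c_t/2$, at most one $t\in I$ has $c_t<D/4$.

At a fixed level $c\ge D/4$, the points $\theta_t$ lie in a cube of side $c$ and are pairwise at least $D$ apart. There are at most $(1+c/D)^s\le(5c/D)^s$ of them. The levels form a geometric sequence with ratio $1+\kappa$, and only those up to $10R$ occur. Hence

$$\#I\le1+\frac{1+\kappa}{\kappa}\Big(\frac{50R}D\Big)^s\le\frac2\kappa\Big(\frac{50R}D\Big)^s .$$

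Sum over cells and apply (8) with $q=s\ge2$ and $a=50R(2J/\kappa n)^{1/s}$. The average of the $D_t^+$ is at most $100R(2J/\kappa n)^{1/s}$. Lemma 6.2 completes the proof. □

The next proof groups the rounds by position plus gradient. This device comes from Dudley's (1974) approximation of convex bodies. The same exponent $d/2$ appears in max-plus approximation (Gaubert, McEneaney and Qu, 2011).

*Proof of Theorem 5.2.* Fix a cell $j$ and consider the rounds with $j_t=j$. The coordinates of $\theta_t-\hat\theta_j-c_t\mathbf 1$ lie in $[-15R,0]$. As the weights sum to one,

$$f_t=L_j\hat\theta_j+15R\,\psi_t\circ\varphi_j ,$$

where $\psi_t:U_j\to[-1,0]$ has gradient and Hessian of norm at most $\gamma$.

If $d=0$, each $\psi_t$ is a constant. Applying (9) to successive rounds with positive residual shows that these residuals sum to at most $15R+5R$. Lemma 6.2 then gives the claim.

Now let $d\ge1$. Define $I$ as in the previous proof, and put

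$$\eta=\frac D{15R},\qquad z_t=\varphi_j(Y_t),\qquad y_t=z_t+\frac{\nabla\psi_t(z_t)}{2\gamma}\in[-\tfrac12,\tfrac32]^d .$$

Split this cube into $\lceil\sqrt{4\gamma d/\eta}\,\rceil^d$ equal subcubes. Fix one, with center $y$, and consider those $t\in I$ for which it contains $y_t$. For them $\|y_t-y\|_2^2\le\eta/4\gamma$.

Let $g_t(z)=\psi_t(z)+\gamma\|z-y\|_2^2$. For $z\in U_j$, Taylor's theorem gives

$$g_t(z)-g_t(z_t)\ge2\gamma(y_t-y)\cdot(z-z_t)+\frac\gamma2\|z-z_t\|_2^2\ge-2\gamma\|y_t-y\|_2^2\ge-\frac\eta2 .$$

If $t<t'$ are two such rounds, then (9) yields

$$\min_{U_j}g_{t'}\le g_{t'}(z_t)\le g_t(z_t)-\eta\le\min_{U_j}g_t-\frac\eta2 .$$

All these minima lie in an interval of length one. Each subcube therefore accounts for at most $1+2/\eta$ rounds. Since $\eta\le1/3$, it follows that $N(D)\le C'J(R/D)^{1+d/2}$, with $C'$ depending only on $d$ and $\gamma$. Apply (8) with $q=1+d/2$, and then Lemma 6.2. □

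We turn to Theorem 5.3. In each part we draw a program at random and bound the average loss. Assumption 2.1 is automatic, since all spaces are finite. The idea of concealing a reward within the approximation error appears in Du et al. (2020).

For part 1, put

$$b=\frac{H\varepsilon}4,\qquad h=\lceil H\rceil,\qquad m=\big\lceil256\max\{1,(B/JH)^{1/s}\}\big\rceil,\qquad \Theta=\Big\{\frac bm,\frac{2b}m,\dots,b\Big\}^s .$$

We also use two integers, $Q$ and $W$. A term written $o(1)$ can be made arbitrarily small, uniformly over procedures, by taking first $Q$ and then $W$ large.

**The operator.** Each of the $J$ cells contains $m^s+s$ *blocks* of $W$ states, labeled by $\alpha\in\Theta$ and by $i\in\{1,\dots,s\}$. It also contains $Q$ further states, called *gates*. The first cell contains $x_0$ as an additional state. The list $G_j$ has one point from each block $i$ of cell $j$. Set

$$L_j\theta=\begin{cases}\theta_i&\text{on block }i,\\ b-|\alpha-\theta|&\text{on block }\alpha,\\ b&\text{at the gates and at }x_0.\end{cases}$$

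This operator is nonexpansive of type $(J,s)$. It reproduces its samples, so $L\circ L=L$.

**The program.** Draw $\xi_1,\dots,\xi_J$ independently and uniformly from $\Theta$. Let $\phi=L_j\xi_j$ on cell $j$, so that $0\le\phi\le b$. A *prize* is an absorbing state $x$ with reward $(1-\varrho)\phi(x)$.

For each gate $g$ of cell $j$ and each $\alpha\in\Theta$, choose within block $\alpha$ of that cell:

- *layers* $Z^0_{g\alpha},\dots,Z^{h-1}_{g\alpha}$, of $Q$ states each;
- a *last layer* $Z^h_{g\alpha}$, of $Q^2$ states;
- an *exit* $z_{g\alpha}$.

All of these are disjoint and are placed uniformly at random. The dynamics are as follows, with zero reward unless stated otherwise.

- From $x_0$ the state moves to a uniformly random gate.
- At gate $g$ the agent selects any state in $\bigcup_\alpha Z^0_{g\alpha}$.
- In $Z^l_{g\alpha}$ with $l<h$, the agent selects any state in $Z^{l+1}_{g\alpha}$.
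- In $Z^h_{g\alpha}$ with $\alpha\ne\xi_j$, the agent either selects a state in the same layer, with reward $-b/2m$, or selects an exit $z_{g\alpha'}$ with $\alpha'\ne\alpha$, with reward $-|\alpha-\alpha'|$. We call such a layer a *trap*.
- In $Z^h_{g\alpha}$ with $\alpha=\xi_j$, every state is a prize.
- At all other states, including the exits, the agent selects any state in the same block.

Finally, one uniformly chosen state in each block $i$, and one in each layer with $l<h$, is turned into a prize. We call these prizes *hidden*.

**Lemma 6.3.** *Every such program has $v^*\ge0$ at the gates and satisfies $\|v^*-Lv^*\|_\infty\le\varepsilon$.*

*Proof.* We have $T\phi\le\phi$. For a move to an exit this follows from the triangle inequality and $\phi\ge0$. At a prize equality holds, and for the other moves it follows from $0\le\phi\le b$. Hence $v^*\le\phi$.

From any state $x$, one of two plans is available. The agent can reach a prize worth $\phi(x)$ within two steps at no cost, or a prize worth $b$ within three steps by paying $b-\phi(x)$ once, for the exit labeled $\xi_j$. Thus $v^*\ge\phi-(1-\varrho^3)b\ge\phi-3b/H$.

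At grid points and gates one costless step suffices, so $v^*\ge\varrho\phi$ there. This proves the first claim. It also gives $|\theta_j^*-\xi_j|\le b/H$, and hence $\|Lv^*-\phi\|_\infty\le b/H$. Therefore $\|v^*-Lv^*\|_\infty\le4b/H=\varepsilon$. □

**Lemma 6.4.** *Let $g$ be a uniformly random gate. For suitable $Q$ and $W$, and any procedure as in Theorem 5.3, the following has probability at least $1/4$: the returned policy, started at $g$, enters a trap after $h+1$ steps and never leaves.*

*Proof.* Let $j$ be the cell of $g$. Stop the procedure if it asks for more than $4B$ inspections, and let it output $v=0$ in that case. By Markov's inequality this changes the output with probability at most $1/4$. We study the stopped procedure.

*Step 1: hidden prizes are missed.* Consider the program in which the hidden prizes are omitted. Its run, and the greedy path from $g$, do not depend on where those prizes would have been placed. The inspections and the first $h$ layers of the path involve at most $4B+h$ states. Each would have been a hidden prize with probability at most $1/Q$. At a cost of $o(1)$, we may therefore work with this simpler program.

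*Step 2: few labels are tested.* Say that a layer or exit is *announced* once the procedure inspects a gate or layer state from which it can be entered. Call an inspection *lucky* if it hits a layer or exit not yet announced. Before the first lucky inspection, the unannounced states are uniformly placed among those states of their blocks that are neither inspected nor announced. The probability of any lucky inspection thus tends to zero as $W\to\infty$.

Say that label $\alpha$ is *tested* in a cell if the procedure inspects a last layer in block $\alpha$ of that cell. Without luck, each test requires $h$ earlier inspections in the same block. There are then at most $4B/h$ tests in total. The probability that more than $m^s/8$ labels are tested in cell $j$ is consequently at most

$$\frac{32B}{hJm^s}+o(1)\le\frac18+o(1).$$

*Step 3: the wrong label is chosen.* Modify the program by making every last layer of cell $j$ a trap. The modified program is independent of $\xi_j$. In its run, list the first $\lfloor m^s/8\rfloor$ labels tested in cell $j$, together with the label that the greedy policy selects at $g$. This list contains $\xi_j$ with probability at most $1/8+m^{-s}\le1/4$.

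The original and modified runs agree until $\xi_j$ is tested in cell $j$. Outside the event just described and that of Step 2, they agree throughout, and the label $\hat\alpha$ selected at $g$ differs from $\xi_j$.

*Step 4: the trap holds.* With probability $1-o(1)$, neither $g$ nor any of its layers or exits is inspected. Indeed, $g$ is inspected with probability at most $4B/JQ$, and otherwise reaching those states requires luck.

Now permute, within each block, the states that make up the layers and exit of $g$. This preserves the event just described, and on that event it preserves the output $v$. By symmetry, for each $\alpha$, each of the two inequalities

$$v(z_{g\alpha})\le\max_{Z^0_{g\alpha}}v\le\max_{Z^h_{g\alpha}}v$$

fails on that event with probability at most $1/(Q+1)$. So they hold for all $\alpha$ with probability $1-o(1)$.

Since $\hat\alpha$ is the greedy choice at $g$, we then have, for every $\alpha$,

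$$v(z_{g\alpha})\le\max_{Z^0_{g\alpha}}v\le\max_{Z^0_{g\hat\alpha}}v\le\max_{Z^h_{g\hat\alpha}}v .$$

An exit costs at least $b/m$, while staying costs $b/2m$. If $\hat\alpha\ne\xi_j$, the greedy policy therefore remains in $Z^h_{g\hat\alpha}$ forever.

The exceptional events have total probability at most $\frac14+\frac18+\frac14+o(1)$, which is below $\frac34$. □

*Proof of Theorem 5.3.* **Part 1.** The loss at $x_0$ is $\varrho$ times the average loss at the gates, and each of those losses is nonnegative. At a gate that leads to permanent entrapment, the loss is at least $\varrho^{h+1}Hb/2m$ by Lemma 6.3. For $\varrho\ge1/2$ we have $\varrho^H\ge1/4$, so $\varrho^{h+2}\ge1/32$. Lemma 6.4 now gives an average loss of at least

$$\frac14\cdot\frac1{32}\cdot\frac{Hb}{2m}=\frac{H^2\varepsilon}{2^{10}m}.$$

The claim follows from $m\le512\max\{1,(B/JH)^{1/s}\}$.

In the remaining parts, stop the procedure after $\sqrt W$ inspections. As $W\to\infty$, this alters its output with probability $o(1)$.

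**Part 2.** Let $S=\{0,\dots,W\}$, $x_0=1$ and $Lw\equiv w(0)$. State $0$ is absorbing with zero reward. From any other state the agent selects the next state from $\{1,\dots,W\}$. The reward is $(1-\varrho)\varepsilon$ at one uniformly random state $z\ge1$, and $-(1+\varrho)\varepsilon$ at the other positive states.

Then $v^*(z)=\varepsilon$, and $v^*=-\varepsilon$ at the other positive states, so $\|v^*-Lv^*\|_\infty=\varepsilon$. A greedy policy always selects the same state. Comparison with the program that has no special state shows that this state is $z$ with probability $o(1)$. Otherwise the policy forgoes $2\varepsilon$ at every date after date zero, for a loss of $2\varrho H\varepsilon$.

**Part 3.** Take two well separated blocks of $W$ states, with one grid point in each. Draw one state uniformly from each block, and use a fair coin to name one of them $z$ and the other $z'$.

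State $z'$ is absorbing with reward $\varepsilon$. At $z$ the agent can stay, with reward $-H\varepsilon/2$, or move to $z'$, with reward $-H\varepsilon$. At every other state the agent moves freely within the block, with zero reward.

The values of $v^*$ lie in $\{H\varepsilon,(H-1)\varepsilon\}$ on the block of $z'$, and in $\{0,-\varepsilon\}$ on the other block. Hence $\|v^*-Lv^*\|_\infty\le\varepsilon$.

With probability $1-o(1)$ neither special state is inspected, and then the output does not depend on the coin. So $v(z)\ge v(z')$ with probability at least $\frac12-o(1)$. In that event the greedy policy stays at $z$ forever, and its loss there is $H^2\varepsilon/2-\varepsilon\ge H^2\varepsilon/4$. For large $W$, the expected sup-norm loss exceeds $H^2\varepsilon/9$. □
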